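\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tb}{\widetilde{b}}
\newcommand{\htb}{\widehat{\tb}}
\newcommand{\tbeta}{\widetilde{\beta}}
\newcommand{\htbeta}{\widehat{\tbeta}}
\newcommand{\obeta}{\overline{\beta}}
\newcommand{\hobeta}{\widehat{\obeta}}
\newcommand{\hvarrho}{\widehat{\varrho}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\fM}{{\mathfrak M}}
\newcommand{\bF}{{\boldsymbol F}}
\newcommand{\bU}{{\boldsymbol U}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
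\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\OP}{\mathrm{O}_{\mathbb{P}}}
\newcommand{\oP}{\mathrm{o}_{\mathbb{P}}}
\newcommand{\bbone}{\mathbf{1}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\stoch}{\stackrel{\mathbb{P}}{\longrightarrow}}
\newcommand{\distr}{\stackrel{{\mathcal D}}{\longrightarrow}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Cor}[Lem]{Corollary.}
\newtheorem{Def}[Lem]{Definition.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Least squares estimation for critical CBI processes\\[2mm]
with an arbitrary branching mechanism}

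\vspace*{3mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We find the exact rate and all subsequential limit laws of the conditional least
squares estimators for a discretely observed critical continuous state branching
process with immigration and infinite branching variance, assuming only finite
means. A nontrivial joint limit law exists if and only if the branching mechanism
is regularly varying at zero, and the estimator of the immigration mean is
consistent if and only if it is regularly varying with index one.
\end{abstract}

\section{Introduction}

Let $(X_t)_{t\geq0}$ be a continuous state and continuous time branching process
with immigration (CBI process) having finite mean and starting from $0$. By Dawson
and Li \cite[Theorems 5.1 and 5.2]{DawLi}, we may take it to be the non-negative
strong solution of
\begin{equation}\label{SDE}
\begin{split}
X_t&=\int_0^t(\beta+\tb X_s)\,\dd s+\int_0^t\sqrt{2cX_s}\,\dd W_s\\
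&\quad+\int_0^t\int_0^\infty\int_0^\infty z\bbone_{\{u\leq X_{s-}\}}\,
\widetilde N(\dd s,\dd z,\dd u)+\int_0^t\int_0^\infty z\,M(\dd s,\dd z).
\end{split}
\end{equation}
Here $\beta,c\geq0$ and $\tb\in\RR$. The three driving noises are independent: $W$
is a Wiener process, $\widetilde N$ is a compensated Poisson random measure with
intensity $\dd s\,\mu(\dd z)\,\dd u$, and $M$ is a Poisson random measure with
intensity $\dd s\,\nu(\dd z)$. The measures $\mu$ and $\nu$ on $(0,\infty)$ satisfy
\begin{equation}\label{means}
\int_0^\infty(z\land z^2)\,\mu(\dd z)<\infty,\qquad
\int_0^\infty z\,\nu(\dd z)<\infty.
\end{equation}
The immigration mean and the branching variance are
\[
\tbeta:=\beta+\int_0^\infty z\,\nu(\dd z),\qquad
C:=2c+\int_0^\infty z^2\,\mu(\dd z)\in[0,\infty].
\]
We consider the conditional least squares (CLS) estimator $(\htb_n,\htbeta_n)$ of
$(\tb,\tbeta)$ computed from $X_1,\ldots,X_n$, in the critical case $\tb=0$.

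Barczy, K\"ormendi and Pap \cite[Theorem 3.1]{BKP} proved that
$(n\htb_n,\htbeta_n)$ converges in law to a functional of a Cox--Ingersoll--Ross
(CIR) diffusion when $\mu$ and $\nu$ have finite eighth moments. They noted that
$\htbeta_n$ is then inconsistent whenever $C\ne0$. Earlier, Wei and Winnicki
\cite{WW1,WW2} had treated Galton--Watson processes with immigration, and Huang et
al.\ \cite{HMZ} a weighted CLS estimator for CBI processes. Lu \cite{Lu1,Lu2}
recently studied weighted estimators of the immigration mean of a critical
Galton--Watson process. All these works assume a finite branching variance.

Less is known for $C=\infty$. For the stable CIR process, Li and Ma \cite{LiMa}
obtained limit laws of CLS estimators in the subcritical case. In the critical case,
Barczy et al.\ \cite{BBKP} proved consistency of the maximum likelihood estimator
of the growth rate from continuous observations. Ma \cite{Ma} found stable limits
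of CLS estimators for arrays of Galton--Watson processes whose branching noise
vanishes in the limit. For a fixed critical Galton--Watson process with immigration
and regularly varying offspring law, Kevei and Kubatovics \cite{KK} proved a stable
limit theorem for $\sum_{k\leq n}X_k$. They also showed that the anti-clustering
condition of the theory of heavy-tailed time series fails. We know of no limit law
for the CLS estimator of a critical CBI process with $C=\infty$, even for the
stable CIR process.

In this paper we settle the case $C=\infty$ under \eqref{means} alone, with no
assumption on the tails of $\mu$ or $\nu$. Let $\varphi$ be the branching
mechanism. We show that $\htb_n$ is of exact order $n\varphi(1/n)$, and we express
all subsequential limits of the normalized estimator through a L\'evy process
reflected at its infimum, see Theorem \ref{main}. Theorem \ref{main_iff} then gives
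necessary and sufficient conditions for the existence of a limit law and for the
consistency of $\htbeta_n$. In particular, sufficiently heavy branching tails make
$\htbeta_n$ consistent.

The proof uses the Lamperti-type representation of Caballero, P\'erez Garmendia and
Uribe Bravo \cite{CPU}. Coding the families of a branching population by the
excursions of a reflected L\'evy process is a classical idea, see Le Gall and Le
Jan \cite{LGLJ}. The main difficulty is that the limiting reflected process may
vanish on the relevant time interval, so that the formal limit of the estimator is
$0/0$. We resolve this in Section \ref{section_micro} by working at a smaller,
random scale.

\section{CBI processes}

For positive random variables $V_n$, we write $\xi_n=\OP(V_n)$ if $(\xi_n/V_n)$ is
tight, and $\xi_n=\oP(V_n)$ if $\xi_n/V_n\stoch0$. Limits are taken as
$n\to\infty$, along a subsequence if one has been fixed. The quadratic variation of
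a semimartingale $Y$ is denoted by $[Y]$, and $\Delta_kY:=Y_k-Y_{k-1}$ for
$k\in\NN$. We put
\[
\Lambda_t:=\int_0^tX_s\,\dd s,\qquad X_t^*:=\sup_{s\leq t}X_s,\qquad
g(x):=\ee^{-x}-1+x.
\]
On $(0,\infty)$, the function $g(x)/x$ increases from $0$ to $1$, and $g(x)/x^2$
decreases from $1/2$ to $0$. In particular,
$\ee^{-1}(x\land x^2)\leq g(x)\leq x^2/2$.

From now on we assume \eqref{means}, $X_0=0$, $\tb=0$, $\tbeta>0$ and $C>0$. The
branching and immigration mechanisms of $X$ are
\[
\varphi(\lambda)=c\lambda^2+\int_0^\infty g(\lambda z)\,\mu(\dd z),\qquad
\psi(\lambda)=\beta\lambda+\int_0^\infty(1-\ee^{-\lambda z})\,\nu(\dd z)
\leq\tbeta\lambda,\qquad\lambda\geq0.
\]
Let $(\cF_t)_{t\geq0}$ be the filtration of the noises in \eqref{SDE}. We have
$\EE(X_{s+t}\,|\,\cF_s)=X_s+\tbeta t$ and
\begin{equation}\label{Laplace}
\EE(\ee^{-\lambda X_t})=\exp\Bigl\{-\int_0^t\psi(v_s)\,\dd s\Bigr\},\qquad
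\text{where}\quad v_s'=-\varphi(v_s),\quad v_0=\lambda,
\end{equation}
see \cite[Section 2]{BKP}. The next statement collects Theorem 2, Propositions 2
and 4, and Corollary 6 of \cite{CPU}, in the form needed here.

\begin{Thm}\label{Lamperti}
\textup{(i)} Let $Z$ be a L\'evy process without negative jumps and $I$ an
independent subordinator, with $\EE(\ee^{-\lambda Z_t})=\ee^{t\varphi(\lambda)}$
and $\EE(\ee^{-\lambda I_t})=\ee^{-t\psi(\lambda)}$. Then the equation
\begin{equation}\label{timechange}
X_t=Z_{\Lambda_t}+I_t,\qquad\Lambda_t=\int_0^tX_s\,\dd s,
\end{equation}
has a unique c\`adl\`ag solution, which is a CBI process with mechanisms $\varphi$
and $\psi$. Almost surely, $Z\circ\Lambda$ and $I$ have no common jumps.

\textup{(ii)} If the mechanisms of a sequence of CBI processes starting from $0$
converge pointwise to those of a non-explosive CBI process starting from $0$, then
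the processes converge in law in the Skorokhod topology.
\end{Thm}

Note that $[X]_t=2c\Lambda_t+\sum_{s\leq t}(X_s-X_{s-})^2$ is a functional of the
path of $X$. A statement about the law of such functionals may be proved using
either \eqref{SDE} or \eqref{timechange}, and we will use both. Since $\Lambda$ is
continuous and non-decreasing, \eqref{timechange} gives
\begin{equation}\label{QV_inf}
[X]_t=[Z]_{\Lambda_t}+[I]_t,\qquad
\inf_{u\leq\Lambda_t}Z_u=\inf_{s\leq t}(X_s-I_s)\geq-I_t.
\end{equation}

Our normalizing sequences and rescaled branching mechanisms are
\[
r_n:=\frac1{n\varphi(1/n)},\qquad a_n:=nr_n,\qquad
\varphi_n(\lambda):=\frac{\varphi(\lambda/n)}{\varphi(1/n)}=a_n\varphi(\lambda/n).
\]
As $\lambda\downarrow0$, we have $\varphi(\lambda)/\lambda\downarrow0$ and
$\varphi(\lambda)/\lambda^2\uparrow C/2$. Hence
\begin{equation}\label{rn}
r_n\to\infty,\qquad r_n/n\to2/C\quad(\text{which is $0$ if $C=\infty$}).
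\end{equation}

\begin{Def}
Let $\fM$ be the set of functions
\[
\Phi(\lambda)=p\lambda+\sigma\lambda^2+\int_0^\infty g(\lambda z)\,\Pi(\dd z),
\qquad\lambda\geq0,
\]
such that $p,\sigma\geq0$, $\Pi$ is a measure on $(0,\infty)$, and $\Phi(1)=1$. We
say that $\Phi$ has finite activity if $\sigma=0$ and $\Pi$ is finite. In this case
we put
$\kappa:=\lim_{\lambda\to\infty}\Phi(\lambda)/\lambda
=p+\int_0^\infty z\,\Pi(\dd z)\in[1,\infty)$.
\end{Def}

Each $\varphi_n$ belongs to $\fM$. By Lemma \ref{compact}, \emph{every subsequence
of $(\varphi_n)$ has a further subsequence which converges pointwise to some
$\Phi\in\fM$.}

Given $\Phi\in\fM$, let $\cZ$ be a L\'evy process without negative jumps such that
$\EE(\ee^{-\lambda\cZ_t})=\ee^{t\Phi(\lambda)}$, and put
\[
\cR_t:=\cZ_t-\inf_{s\leq t}\cZ_s,\qquad
\tau_x:=\inf\{t\geq0:\cZ_t<-x\},\qquad\tau:=\tau_{\tbeta}.
\]
The function $\Phi$ is an increasing bijection of $[0,\infty)$. By Bertoin
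\cite[Theorem VII.1]{Ber}, $(\tau_x)_{x\geq0}$ is a subordinator with
\begin{equation}\label{passage}
\EE(\ee^{-q\tau_x})=\ee^{-x\Phi^{-1}(q)},\qquad q>0,
\end{equation}
so $0<\tau<\infty$ almost surely. Finally, define
\[
\cA:=\int_0^\tau\cR_t\,\dd t,\qquad\cQ:=[\cZ]_\tau,\qquad
\cH:=\sup_{t\leq\tau}\cR_t,\qquad
\cB:=\begin{cases}\dfrac{\tau\cQ}{2\cA}&\text{if $\cA>0$,}\\[3mm]
\tbeta&\text{if $\cA=0$.}\end{cases}
\]
By Lemma \ref{limitlaw}, $0<\cB<\infty$ almost surely, and $\PP(\cA=0)=0$ unless
$\Phi$ has finite activity.

\section{Main results}

For an arbitrary value of $\tb$ one has
$\EE(X_k\,|\,\cF_{k-1})=\varrho X_{k-1}+\obeta$, with $\varrho=\ee^{\tb}$ and
$\obeta=\tbeta\int_0^1\varrho^s\,\dd s$. The CLS estimator
$(\hvarrho_n,\hobeta_n)$ minimizes $\sum_{k=1}^n(X_k-\varrho X_{k-1}-\obeta)^2$.
As in \cite{BKP}, we set
\[
\htb_n:=\log\hvarrho_n,\qquad
\htbeta_n:=\frac{\hobeta_n}{\int_0^1(\hvarrho_n)^s\,\dd s},
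\]
and we say that this estimator exists if the minimizer is unique and
$\hvarrho_n>0$. Put
\[
S_n:=\sum_{k=1}^nX_{k-1},\qquad T_n:=\sum_{k=1}^nX_{k-1}^2,\qquad
Q_n:=\sum_{k=1}^n(\Delta_kX)^2.
\]
Summation by parts, as usual in unit root problems (see Phillips \cite{Phi}), gives
\begin{equation}\label{parts}
\sum_{k=1}^nX_{k-1}\Delta_kX=\tfrac12(X_n^2-Q_n).
\end{equation}
If $T_n>S_n^2/n$, then the minimizer is unique, and the normal equations yield
\begin{equation}\label{CLSE}
\hvarrho_n-1=\frac{\frac12(X_n^2-Q_n)-X_nS_n/n}{T_n-S_n^2/n},\qquad
\hobeta_n=\frac{X_n}n-(\hvarrho_n-1)\frac{S_n}n.
\end{equation}

\begin{Thm}\label{main}
Let $X$ be a CBI process satisfying \eqref{means}, with $X_0=0$, $\tb=0$,
$\tbeta>0$ and $0<C\leq\infty$. Then $(\htb_n,\htbeta_n)$ exists with probability
tending to $1$.
\begin{enumerate}
\item[\textup{(i)}] Let $C=\infty$. Along every subsequence on which $\varphi_n$
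converges pointwise to some $\Phi\in\fM$,
\begin{equation}\label{limit}
\begin{bmatrix}r_n(\htb_n-\tb)\\ \htbeta_n\end{bmatrix}\distr
\begin{bmatrix}-\cB/\tau\\ \cB\end{bmatrix}.
\end{equation}
\item[\textup{(ii)}] Let $C<\infty$, and let
$\dd\cY_t=\tbeta\,\dd t+\sqrt{C\cY_t}\,\dd\cW_t$, $\cY_0=0$, with a Wiener process
$\cW$. Then
\[
\begin{bmatrix}n(\htb_n-\tb)\\ \htbeta_n\end{bmatrix}\distr
\begin{bmatrix}\cG\\ \cY_1-\cG\int_0^1\cY_t\,\dd t\end{bmatrix},\qquad
\cG:=\frac{\frac12\cY_1^2-(\frac C2+\cY_1)\int_0^1\cY_t\,\dd t}
{\int_0^1\cY_t^2\,\dd t-\bigl(\int_0^1\cY_t\,\dd t\bigr)^2}.
\]
\end{enumerate}
\end{Thm}

Our contribution is part (i). By It\^o's formula for $\cY^2$, the limit in part
(ii) is the one found in \cite{BKP}. That part follows in a few lines from the same
estimates, and we include it so that the next theorem covers every non-zero
critical branching mechanism.

\begin{Thm}\label{main_iff}
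Let $X$ be as in Theorem \ref{main}.
\begin{enumerate}
\item[\textup{(i)}] If $C=\infty$, then
\[
\lim_{\ell\to\infty}\liminf_{n\to\infty}
\PP\bigl(\ell^{-1}\leq-r_n\htb_n\leq\ell,\ \ell^{-1}\leq\htbeta_n\leq\ell\bigr)=1.
\]
\item[\textup{(ii)}] The following are equivalent:
\begin{enumerate}
\item[\textup{(a)}] there are constants $c_n>0$ such that $(c_n\htb_n,\htbeta_n)$
converges in law, and the first coordinate of the limit is not almost surely zero;
\item[\textup{(b)}] $\varphi$ is regularly varying at $0$.
\end{enumerate}
In this case the index $\alpha$ of $\varphi$ lies in $[1,2]$, and one can take
$c_n=r_n$. If also $C=\infty$, then \eqref{limit} holds along the whole sequence
with $\Phi(\lambda)=\lambda^\alpha$.
\item[\textup{(iii)}] We have $\htbeta_n\stoch\tbeta$ if and only if
$\varphi(\lambda)/\lambda$ is slowly varying at $0$. In this case
$r_n\htb_n\stoch-1$.
\end{enumerate}
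\end{Thm}

\begin{Rem}
In the following examples, $c$ and the immigration mechanism are arbitrary, subject
to $0<\tbeta<\infty$.
\begin{itemize}
\item If $\mu(\dd z)=z^{-1-\alpha}\,\dd z/\Gamma(-\alpha)$ with $1<\alpha<2$, as
for the stable CIR process, then $r_n\sim n^{\alpha-1}$ and $\cZ$ is
$\alpha$-stable. Thus
\[
\bigl(n^{\alpha-1}\htb_n,\ \htbeta_n\bigr)\distr
\frac{[\cZ]_\tau}{2\int_0^\tau\cR_t\,\dd t}\,(-1,\ \tau).
\]
\item If $\mu(\dd z)=z^{-3}\bbone_{\{z>1\}}\,\dd z$, then $r_n\sim2n/\log n$ and
$\cZ=\sqrt2\,\cW$, so that $\cB=\tau^2/\cA$.
\item If $\mu(\dd z)=(z\log z)^{-2}\bbone_{\{z>\ee\}}\,\dd z$, then
$\varphi(\lambda)\sim\lambda/\log(1/\lambda)$ as $\lambda\downarrow0$. Hence
$(\log n)\htb_n\stoch-1$ and $\htbeta_n\stoch\tbeta$.
\end{itemize}
For $\Phi(\lambda)=\lambda^\alpha$, the self-similarity of $\cZ$ shows that the law
of $\cB/\tbeta$ depends on $\alpha$ only.
\proofend
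\end{Rem}

\begin{Rem}
If $C=\infty$, then $n\htb_n\stoch-\infty$, by Theorem \ref{main_iff}(i) and
\eqref{rn}. So a test which rejects criticality when $n\htb_n$ is below a fixed
critical value rejects every such critical process with probability tending to $1$.
The excluded case $C=0$ is that of a subordinator. We do not sharpen the Gaussian
limit theorem given for it in \cite{BKP}.
\proofend
\end{Rem}

\noindent\textbf{Proof of Theorem \ref{main_iff}.}
(i) Every subsequence has a further subsequence along which \eqref{limit} holds,
and each limit is concentrated on $(-\infty,0)\times(0,\infty)$. This implies the
assertion.

Before turning to (ii) and (iii), we dispose of the case $C<\infty$. Then $\varphi$
is regularly varying with index $2$, and $r_n\sim2n/C$. So it is enough to check
that neither coordinate of the limit in Theorem \ref{main}(ii) is almost surely
constant. For each $u>0$, the path $t\mapsto ut$ belongs to the support of the law
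of $(\cY_t)_{t\in[0,1]}$ in the uniform topology. Indeed, for small $\delta$ the
process stays near $0$ on $[0,\delta]$ with positive probability, and
$\cY_\delta>0$ almost surely. From a positive state, $\cY$ follows a line of slope
$u$ arbitrarily closely with positive probability, since it is a non-degenerate
diffusion on $(0,\infty)$. The limit functional is continuous at $t\mapsto ut$, and
its value there is $(-3C/u,\,u+3C/2)$. Both coordinates depend on $u$, as required.
From here on, let $C=\infty$.

(ii) If $\varphi$ is regularly varying with index $\alpha$, then
$\varphi_n(\lambda)\to\lambda^\alpha$, and \eqref{limit} gives (a). Since
$\lambda\leq\varphi_n(\lambda)\leq\lambda^2$ for $\lambda\geq1$, we have
$\alpha\in[1,2]$.

Conversely, suppose that (a) holds with limit $(\xi,\eta)$. By (i), the sequence
$c_n/r_n$ is bounded away from $0$ and $\infty$. Take any subsequence along which
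$c_n/r_n\to u$ and $\varphi_n\to\Phi$. Then $(\xi,\eta)$ has the law of
$(-u\cB/\tau,\cB)$, so $-\eta/\xi$ has the law of $\tau/u$. By \eqref{passage},
\[
\EE(\ee^{q\eta/\xi})=\exp\{-\tbeta\,(u\Phi)^{-1}(q)\},\qquad q>0.
\]
Thus $u\Phi$ does not depend on the subsequence. Neither does $\Phi$, because
$\Phi(1)=1$. Hence $\varphi_n\to\Phi$ along the whole sequence. The monotonicity of
$\varphi(\lambda)$ and of $\varphi(\lambda)/\lambda^2$ gives
$\varphi(\lambda/x)\sim\varphi(\lambda/\lfloor x\rfloor)$ as $x\to\infty$.
Therefore $\varphi(\lambda t)/\varphi(t)\to\Phi(\lambda)\in(0,\infty)$ as
$t\downarrow0$ for all $\lambda>0$, which is (b).

(iii) If $\varphi(\lambda)/\lambda$ is slowly varying, then \eqref{limit} holds with
$\Phi(\lambda)=\lambda$, for which $\cB=\tau=\tbeta$. Conversely, if $\htbeta_n$ is
consistent, then $\cB=\tbeta$ almost surely for every limit point $\Phi$ of
$(\varphi_n)$. By Lemma \ref{limitlaw}(ii), the only limit point is
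$\Phi(\lambda)=\lambda$. As above, $\varphi$ is then regularly varying with index
$1$.
\proofend

We will deduce Theorem \ref{main} from two statements on $S_n$, $T_n$ and $Q_n$.
The first coordinate in \eqref{macro} is the counterpart of
\cite[Theorem 6]{KK} for immigration with finite mean.

\begin{Thm}\label{main_macro}
In the situation of Theorem \ref{main}\textup{(i)},
\begin{equation}\label{macro}
\Bigl(\frac{S_n}{a_n},\frac{T_n}{na_n},\frac{Q_n}{n^2},\frac{X_n^*}n\Bigr)
\distr(\tau,\cA,\cQ,\cH).
\end{equation}
In the situation of Theorem \ref{main}\textup{(ii)},
\begin{equation}\label{macro_finite}
\Bigl(\frac{X_n}n,\frac{S_n}{n^2},\frac{T_n}{n^3},\frac{Q_n}{n^2}\Bigr)\distr
\Bigl(\cY_1,\int_0^1\cY_t\,\dd t,\int_0^1\cY_t^2\,\dd t,C\int_0^1\cY_t\,\dd t\Bigr).
\end{equation}
\end{Thm}

On the event $\{\cH=0\}$ we have $\cA=\cQ=0$, so \eqref{macro} does not determine
the limit of $r_nQ_n/T_n$. The next theorem supplies it. A fraction with zero
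denominator is read as $+\infty$.

\begin{Thm}\label{main_micro}
In the situation of Theorem \ref{main}\textup{(i)}, suppose that $\Phi$ has finite
activity. Then for every $\eta>0$ and every positive sequence $\varepsilon_n\to0$,
\[
\PP\Bigl(X_n^*\leq\varepsilon_nn,\
\Bigl|\frac{r_nQ_n}{2T_n}-\kappa\Bigr|+\frac{a_n}{Q_n}>\eta\Bigr)\to0.
\]
\end{Thm}

\noindent\textbf{Proof of Theorem \ref{main}.}
Since $r_n\to\infty$, Slutsky's lemma reduces the task to proving the limit laws for
$(\hvarrho_n-1,\hobeta_n)$ in place of $(\htb_n-\tb,\htbeta_n)$, together with
$\PP(T_n>S_n^2/n)\to1$. For $C=\infty$, it suffices to check the latter along
subsequences on which $\varphi_n$ converges.

Part (ii) follows from \eqref{CLSE} and \eqref{macro_finite}. The denominator of
$\cG$ is almost surely positive, because $\cY$ is continuous and, as $\cY_0=0$ and
$\tbeta>0$, not constant on $[0,1]$.

For part (i), we first show that
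\begin{equation}\label{Xi}
\Xi_n:=\Bigl(\frac{S_n}{a_n},\frac{r_nQ_n}{2T_n},\frac{a_n}{Q_n}\Bigr)\distr
\Bigl(\tau,\frac\cB\tau,0\Bigr).
\end{equation}
Observe that
\[
\frac{r_nQ_n}{T_n}=\frac{Q_n/n^2}{T_n/(na_n)},\qquad
\frac{a_n}{Q_n}=\frac{r_n/n}{Q_n/n^2}.
\]
If $\Phi$ does not have finite activity, then $\cA,\cQ>0$ almost surely, and
\eqref{Xi} follows from \eqref{macro} and \eqref{rn}.

Suppose that $\Phi$ has finite activity. For $\varepsilon>0$ with
$\PP(\cH=\varepsilon)=0$, put $\Xi_n^\varepsilon:=\Xi_n$ if $X_n^*>\varepsilon n$,
and $\Xi_n^\varepsilon:=(S_n/a_n,\kappa,0)$ otherwise. By \eqref{macro}, Lemma
\ref{limitlaw}(i) and the continuous mapping theorem,
\[
\Xi_n^\varepsilon\distr\Bigl(\tau,\ \frac{\cQ}{2\cA}\bbone_{\{\cH>\varepsilon\}}
+\kappa\bbone_{\{\cH\leq\varepsilon\}},\ 0\Bigr).
\]
As $\varepsilon\downarrow0$, this limit tends almost surely to $(\tau,\cB/\tau,0)$,
since $\tau=\tbeta/\kappa$ on $\{\cH=0\}$. Theorem \ref{main_micro} holds for every
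sequence $\varepsilon_n\to0$, so a diagonal argument gives
\[
\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}
\PP(|\Xi_n-\Xi_n^\varepsilon|>\eta)=0,\qquad\eta>0.
\]
This proves \eqref{Xi}, see Billingsley \cite[Theorem 3.2]{Bil}.

By Lemma \ref{bounds}, $X_n=\OP(r_n)$. Also $S_n/n=\OP(r_n)$ and
$r_n^2=\oo(a_n)$. Hence \eqref{Xi} implies
\[
\frac{X_n^2+X_nS_n/n}{Q_n}\stoch0,\qquad
\frac{S_n^2}{nT_n}=\Bigl(\frac{S_n}{a_n}\Bigr)^2\frac{r_nQ_n}{T_n}\,
\frac{a_n}{Q_n}\stoch0.
\]
Thus $\PP(T_n>S_n^2/n)\to1$, and \eqref{CLSE} becomes
\[
r_n(\hvarrho_n-1)=-\frac{r_nQ_n}{2T_n}+\oP(1),\qquad
\hobeta_n=\frac{r_nQ_n}{2T_n}\,\frac{S_n}{a_n}+\oP(1).
\]
Another application of \eqref{Xi} completes the proof.
\proofend

\section{Proof of Theorem \ref{main_macro}}

By Corollary \ref{discrete_macro},
\begin{equation}\label{sums}
S_n=\Lambda_n+\oP(a_n),\qquad T_n=\int_0^nX_t^2\,\dd t+\oP(na_n),\qquad
Q_n=[X]_n+\oP(n^2).
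\end{equation}
Dominated convergence, with majorant $z/\varepsilon$, gives
\begin{equation}\label{nu_small}
n\int_0^\infty\Bigl(\frac{z^2}{\varepsilon^2n^2}\land1\Bigr)\nu(\dd z)\to0,
\qquad\varepsilon>0.
\end{equation}
Consequently,
$\EE(\ee^{-[I]_n/n^2})=\exp\{-n\int_0^\infty(1-\ee^{-z^2/n^2})\,\nu(\dd z)\}\to1$.
By \eqref{QV_inf},
\begin{equation}\label{QZ}
Q_n=[Z]_{\Lambda_n}+\oP(n^2).
\end{equation}

First let $C<\infty$. The process $(n^{-1}X_{nt})_{t\geq0}$ is a CBI process with
mechanisms $n^2\varphi(\lambda/n)\to C\lambda^2/2$ and
$n\psi(\lambda/n)\to\tbeta\lambda$. By Theorem \ref{Lamperti}(ii), it converges in
law to $\cY$. The subordinator $[Z]$ has mean $C$, and $\Lambda_n=\OP(n^2)$, so the
strong law of large numbers gives $[Z]_{\Lambda_n}=C\Lambda_n+\oP(n^2)$. Now
\eqref{macro_finite} follows from \eqref{sums} and \eqref{QZ}.

In the rest of this section, $C=\infty$. Put $R_u:=Z_u-\inf_{w\leq u}Z_w$. The
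following lemma says that, at scale $n$, immigration only reflects $Z$ at its
infimum.

\begin{Lem}\label{reflection}
If $C=\infty$, then $\sup_{t\leq n}|X_t-R_{\Lambda_t}|=\oP(n)$ and
$n^{-1}\inf_{u\leq\Lambda_n}Z_u\stoch-\tbeta$.
\end{Lem}

\noindent\textbf{Proof.}
By \eqref{timechange} and \eqref{QV_inf},
\[
X_t-R_{\Lambda_t}=I_t+\inf_{u\leq\Lambda_t}Z_u=\inf_{s\leq t}(X_s+I_t-I_s)\geq0.
\]
Fix $k\in\NN$ and let $s_j:=jn/k$. Choosing for $s$ the last of the points
$s_0,\ldots,s_{k-1}$ not exceeding $t$, we get
\[
\frac1n\sup_{t\leq n}|X_t-R_{\Lambda_t}|\leq
\frac1n\max_{0\leq j<k}\bigl(X_{s_j}+I_{s_{j+1}}-I_{s_j}\bigr)\stoch\frac{\tbeta}k.
\]
Here we used $X_{s_j}=\OP(r_n)=\oP(n)$ from Lemma \ref{bounds}, and the law of
large numbers for $I$. As $k$ is arbitrary, the first assertion follows. Taking
$t=n$ in the first display gives the second.
\proofend

Since $\Lambda$ maps $[0,n]$ continuously onto $[0,\Lambda_n]$ and
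$\Lambda_n=\OP(a_n)$, Lemma \ref{reflection} yields
\begin{equation}\label{XR}
X_n^*=\sup_{u\leq\Lambda_n}R_u+\oP(n),\qquad
\int_0^nX_t^2\,\dd t=\int_0^nX_t\,\dd\Lambda_t
=\int_0^{\Lambda_n}R_u\,\dd u+\oP(na_n).
\end{equation}
Consider the coordinatewise non-decreasing process
\begin{equation}\label{F}
\bF(t):=\Bigl(t,\int_0^t\cR_u\,\dd u,\ [\cZ]_t,\ \sup_{u\leq t}\cR_u\Bigr),
\qquad t\geq0.
\end{equation}
Let $\bF^{(n)}$ and $\tau^{(n)}_x$ be defined in the same way from the L\'evy
process $(n^{-1}Z_{a_nu})_{u\geq0}$, whose exponent is $\varphi_n$. By
\eqref{sums}, \eqref{QZ} and \eqref{XR}, the left-hand side of \eqref{macro} equals
$\bF^{(n)}(\Lambda_n/a_n)+\oP(1)$.

Let $0<\varepsilon<\tbeta$. By the second assertion of Lemma \ref{reflection}, with
probability tending to $1$ we have
$\tau^{(n)}_{\tbeta-\varepsilon}\leq\Lambda_n/a_n\leq\tau^{(n)}_{\tbeta+\varepsilon}$.
On this event,
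\[
\bigl|\bF^{(n)}(\Lambda_n/a_n)-\bF^{(n)}(\tau^{(n)}_{\tbeta})\bigr|\leq
\bigl|\bF^{(n)}(\tau^{(n)}_{\tbeta+\varepsilon})
-\bF^{(n)}(\tau^{(n)}_{\tbeta-\varepsilon})\bigr|.
\]
By Lemma \ref{compact}, the right-hand side converges in law to
$|\bF(\tau_{\tbeta+\varepsilon})-\bF(\tau_{\tbeta-\varepsilon})|$, which tends to
$0$ almost surely as $\varepsilon\downarrow0$. So the left-hand side is $\oP(1)$.
The same lemma gives
$\bF^{(n)}(\tau^{(n)}_{\tbeta})\distr\bF(\tau)=(\tau,\cA,\cQ,\cH)$, and
\eqref{macro} follows.
\proofend

\section{Proof of Theorem \ref{main_micro}}\label{section_micro}

We split the jumps of $X$ at a level $m_n=\oo(n)$. The level is high enough that
only $\OP(1)$ jumps exceed it, and low enough that $[X]_n\geq m_n^2$ with high
probability. The compensator of the large branching jumps acts as a subcritical
drift of size about $\kappa/r_n$, and we show that this drift dominates the
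left-hand side of \eqref{parts}.

For $m>0$, put
\begin{equation}\label{h}
h_n(m):=a_n\biggl(\frac{2c}{m^2}
+\int_0^\infty\Bigl(\frac{z^2}{m^2}\land1\Bigr)\mu(\dd z)\biggr)
+n\int_0^\infty\Bigl(\frac{z^2}{m^2}\land1\Bigr)\nu(\dd z).
\end{equation}
Fix $K>\Pi((0,\infty))$. The function $h_n$ is continuous and non-increasing, it
vanishes at infinity, and $h_n(1)\to\infty$. So for large $n$ we can choose
$m=m_n$ with $h_n(m_n)=K$. We use the decomposition
\[
X_t=\beta_nt-\kappa_n\Lambda_t+L_t+J_t
\]
of Appendix \ref{section_SDE} at this level, together with the notation introduced
there. In particular, $\kappa_n=\int_{(m,\infty)}z\,\mu(\dd z)$, and our random
scale is
\[
V_n=m_n^2+[X]_n+T_n/r_n.
\]
Since $C=\infty$, \eqref{rn} and \eqref{levels} give
\begin{equation}\label{scales}
r_n^2=\oo(a_n),\qquad a_n=\oo(m_n^2).
\end{equation}

\begin{Lem}\label{level}
We have $m_n=\oo(n)$ and $r_n\kappa_n\to\kappa$. Moreover, with
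$\delta:=1\land(\tbeta/(2\kappa))$,
\[
\limsup_{n\to\infty}\PP([X]_n<m_n^2)\leq\ee^{1-\delta K/2}.
\]
\end{Lem}

\noindent\textbf{Proof.}
By \eqref{nu_small} and \eqref{triplets}, for every $\varepsilon>0$,
\[
h_n(\varepsilon n)\to\int_0^\infty\Bigl(\frac{z^2}{\varepsilon^2}\land1\Bigr)
\Pi(\dd z)<K.
\]
Hence $m_n<\varepsilon n$ for large $n$, that is, $m_n=\oo(n)$. Next,
\[
\varphi_n(\lambda)-r_n\kappa_n\lambda
=a_n\biggl(\frac{c\lambda^2}{n^2}+\int_{(0,m]}g(\lambda z/n)\,\mu(\dd z)\biggr)
-a_n\int_{(m,\infty)}(1-\ee^{-\lambda z/n})\,\mu(\dd z).
\]
The first term on the right lies in $[0,K\lambda^2m^2/(2n^2)]$, and the subtracted
term lies in $[0,K]$. Therefore
$\limsup_n|r_n\kappa_n-\Phi(\lambda)/\lambda|\leq K/\lambda$. Letting
$\lambda\to\infty$ gives $r_n\kappa_n\to\kappa$.

Finally, $\Lambda_n/a_n\distr\tau\geq\tbeta/\kappa>\delta$, by \eqref{macro},
\eqref{sums} and Lemma \ref{limitlaw}(i). So, by \eqref{QV_inf}, with probability
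tending to $1$ we have $[X]_n\geq Y_n:=[Z]_{\delta a_n}+[I]_{\delta n}$. The
processes $[Z]$ and $[I]$ are independent subordinators, and
$1-\ee^{-x}\geq(x\land1)/2$ for $x\geq0$. Hence
\[
\PP(Y_n<m^2)\leq\ee\,\EE(\ee^{-Y_n/m^2})\leq\ee^{1-\delta h_n(m)/2}
=\ee^{1-\delta K/2}.
\]
\proofend

Let $E_n:=\{X_n^*\leq\varepsilon_nn\}$. We say that an $\OP$ or $\oP$ relation
holds on an event if it holds after multiplication by the indicator of that event.

\begin{Lem}\label{small_jumps}
On $E_n$, we have $\sum_{k=1}^nX_{k-1}\Delta_kL=\oP(V_n)$.
\end{Lem}

\noindent\textbf{Proof.}
The sum is the value at $n$ of the locally square integrable martingale
$Y_t:=\int_{(0,t]}X_{\lceil s\rceil-1}\,\dd L_s$. Put
$\theta_n:=(K(\varepsilon_n+r_n/n))^{1/2}\to0$. On $E_n$, \eqref{intensity} gives
\[
\langle Y\rangle_n\leq m^2T_n\sup_{s\leq n}\gamma_s
\leq\theta_n^2m^2T_n/r_n\leq\theta_n^2m^2V_n.
\]
Lemma \ref{martingale}(i) with $u=\theta_nm^2$ shows that
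$Y_n=\OP(u+\langle Y\rangle_n/u)$. On $E_n$ we have
$u+\langle Y\rangle_n/u\leq2\theta_nV_n$, and the claim follows.
\proofend

\begin{Lem}\label{large_jumps}
On $E_n$, we have $\sum_{k=1}^nX_{k-1}\Delta_kJ=\oP(V_n)$.
\end{Lem}

\noindent\textbf{Proof.}
Each jump of $X$ on $(0,n]$ is at most $V_n^{1/2}$, and $m^2+T_k/r_n\leq V_n$ for
$k\leq n$. Since $\pi$ counts the jumps of $J$, we get
\[
0\leq\sum_{k=1}^nX_{k-1}\Delta_kJ\leq V_n\sum_{k=1}^n\xi_k,\qquad
\xi_k:=\frac{X_{k-1}\Delta_k\pi}{(m^2+T_k/r_n)^{1/2}}.
\]
The variable $T_k$ is $\cF_{k-1}$-measurable, and \eqref{intensity} gives
\[
\EE(\Delta_k\pi\,|\,\cF_{k-1})\leq K\Bigl(\frac{X_{k-1}+\tbeta}{a_n}+\frac1n\Bigr).
\]
Using $X_{k-1}^2=T_k-T_{k-1}\leq2\sqrt{T_k}\,(\sqrt{T_k}-\sqrt{T_{k-1}})$, we obtain
\[
\sum_{k=1}^n\EE(\xi_k\,|\,\cF_{k-1})\leq\frac{2K\sqrt{r_nT_n}}{a_n}
+K\Bigl(\frac{\tbeta}{a_n}+\frac1n\Bigr)\frac{S_n}m.
\]
On $E_n$ we have $T_n\leq\varepsilon_nnS_n$, so the first term is at most
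$2K(\varepsilon_nS_n/a_n)^{1/2}=\oP(1)$. The second term is $\OP(r_n/m)=\oP(1)$, by
\eqref{scales}. Lemma \ref{martingale}(ii) now gives $\sum_{k=1}^n\xi_k=\oP(1)$ on
$E_n$.
\proofend

\noindent\textbf{Proof of Theorem \ref{main_micro}.}
Substituting the decomposition of $X$ into \eqref{parts}, we get
\[
\tfrac12(X_n^2-Q_n)=\beta_nS_n-\kappa_n\sum_{k=1}^nX_{k-1}\Delta_k\Lambda
+\sum_{k=1}^nX_{k-1}(\Delta_kL+\Delta_kJ).
\]
Here $X_n^2=\OP(r_n^2)$ and $\beta_nS_n=\OP(a_n)$. Both are $\oP(V_n)$, by
\eqref{scales}. The Cauchy--Schwarz inequality and Lemma \ref{discrete} give
\[
\Bigl|\sum_{k=1}^nX_{k-1}\Delta_k\Lambda-T_n\Bigr|
=\Bigl|\int_0^nX_{\lceil s\rceil-1}X_s^\circ\,\dd s\Bigr|
\leq\sqrt{T_n}\,\|X^\circ\|=\OP(\sqrt{r_n}\,V_n).
\]
Since $r_n\kappa_n\to\kappa$ and $r_n\to\infty$, it follows that
$\kappa_n\sum_{k=1}^nX_{k-1}\Delta_k\Lambda=\kappa T_n/r_n+\oP(V_n)$. With Lemmas
\ref{small_jumps} and \ref{large_jumps}, we conclude that
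\begin{equation}\label{balance}
Q_n=2\kappa T_n/r_n+\oP(V_n)\qquad\text{on $E_n$.}
\end{equation}

Let $E_n':=E_n\cap\{[X]_n\geq m_n^2\}$. On $E_n'$, Lemma \ref{discrete} and
\eqref{balance} imply
\[
V_n\leq2[X]_n+T_n/r_n=\Bigl(2+\frac1{2\kappa}\Bigr)Q_n+\oP(V_n).
\]
As $\kappa\geq1$, we get $\PP(E_n'\cap\{V_n>3Q_n\})\to0$. Dividing \eqref{balance}
by $Q_n$, and using $a_n=\oo(m_n^2)$ and $m_n^2\leq V_n$, we obtain
\[
\PP\Bigl(E_n'\cap\Bigl\{\Bigl|\frac{r_nQ_n}{2T_n}-\kappa\Bigr|
+\frac{a_n}{Q_n}>\eta\Bigr\}\Bigr)\to0.
\]
By Lemma \ref{level}, the upper limit of the probability in Theorem
\ref{main_micro} is thus at most $\ee^{1-\delta K/2}$. Neither that probability nor
$\delta$ depends on $K$, so we may let $K\to\infty$.
\proofend

\appendix

\vspace*{5mm}
\noindent{\bf\Large Appendices}

\section{On the size of critical CBI processes}

\begin{Lem}\label{bounds}
We have $X_n^*=\OP(n)$ and $\Lambda_n=\OP(a_n)$. If $C=\infty$, then
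$X_{t_n}=\OP(r_n)$ for every deterministic sequence $t_n\in[0,n]$.
\end{Lem}

\noindent\textbf{Proof.}
The first bound is Doob's inequality for the non-negative submartingale $X$, since
$\EE(X_n)=\tbeta n$.

By \eqref{QV_inf}, $\Lambda_n\leq\inf\{u:Z_u<-I_n\}$. Formula \eqref{passage} for
$Z$ and the independence of $Z$ and $I$ give
$\EE(\ee^{-\varphi(\lambda)\Lambda_n})\geq\EE(\ee^{-\lambda I_n})
\geq\ee^{-n\tbeta\lambda}$. For $\theta\in(0,1]$ we have
$\varphi(\theta/n)\geq\theta^2/a_n$. Hence
$\EE(\ee^{-\theta^2\Lambda_n/a_n})\geq\ee^{-\tbeta\theta}$, and letting
$\theta\downarrow0$ proves the tightness of $\Lambda_n/a_n$.

Now let $C=\infty$, and consider the positive decreasing function $v$ of
\eqref{Laplace}, with $\lambda>0$. While $v_s\geq1/n$, we have
$v_s\leq r_n\varphi(v_s)=-r_nv_s'$. Once $v_s\leq1/n$, we have
$(1/v_s)'=\varphi(v_s)/v_s^2\geq n/r_n$. Therefore
\[
\int_0^nv_s\,\dd s\leq r_n\lambda+\int_0^n\frac{\dd s}{n+ns/r_n}
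=r_n\lambda+\frac{r_n}n\log\Bigl(1+\frac n{r_n}\Bigr).
\]
The last term tends to $0$, by \eqref{rn}. Taking $\lambda=\theta/r_n$ in
\eqref{Laplace}, we get
$\liminf_n\EE(\ee^{-\theta X_{t_n}/r_n})\geq\ee^{-\tbeta\theta}$ for all
$\theta>0$. This gives the tightness of $X_{t_n}/r_n$.
\proofend

\section{Truncated SDE and discrete observations}\label{section_SDE}

Let $K>0$, and let $m=m_n>0$ satisfy $h_n(m_n)\leq K$, with $h_n$ from \eqref{h}.
Put
\[
\beta_n:=\beta+\int_{(0,m]}z\,\nu(\dd z)\leq\tbeta,\qquad
\kappa_n:=\int_{(m,\infty)}z\,\mu(\dd z),\qquad
C_n:=2c+\int_{(0,m]}z^2\,\mu(\dd z).
\]
Since $h_n(x)\to\infty$ for each fixed $x>0$, we have $m_n\to\infty$, and so
$C_n\to C$. Moreover,
\begin{equation}\label{levels}
\frac{a_n}{m_n^2}\leq\frac K{C_n},\qquad
\kappa_n\leq n\,\mu((m,\infty))+\int_{(n,\infty)}z\,\mu(\dd z)\leq\frac{K+\ee}{r_n}.
\end{equation}
In particular, $n=\oo(m_n^2)$ and $\kappa_n\to0$.

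Let $J_t$ be the sum, and $\pi_t$ the number, of the jumps of $X$ on $(0,t]$ which
exceed $m$. Splitting the jump integrals in \eqref{SDE} at $m$ gives
\begin{equation}\label{decomposition}
X_t=\beta_nt-\kappa_n\Lambda_t+L_t+J_t.
\end{equation}
Here $L$ is the sum of the Wiener integral and the compensated integrals over
$z\leq m$. It is a square integrable martingale with jumps bounded by $m$. It has
no jump in common with $J$, so $[X]=[L]+[J]$. The process $\langle L\rangle$ has
density $C_nX_s+\int_{(0,m]}z^2\,\nu(\dd z)$. The compensator $\overline\pi$ of
$\pi$ has density $X_s\mu((m,\infty))+\nu((m,\infty))$. Hence
\begin{equation}\label{intensity}
\dd\langle L\rangle_s\leq m^2\gamma_s\,\dd s,\qquad
\dd\overline\pi_s\leq\gamma_s\,\dd s,\qquad\text{where}\quad
\gamma_s:=K\Bigl(\frac{X_s}{a_n}+\frac1n\Bigr).
\end{equation}
By Lemma \ref{bounds} and \eqref{rn},
\begin{equation}\label{gamma}
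\int_0^n\gamma_s\,\dd s=\OP(1),\qquad\sup_{s\leq n}\gamma_s=\OP(1/r_n).
\end{equation}

For a process $Y$ and $s\in(k-1,k]$, write $Y_s^\circ:=Y_s-Y_{k-1}$ and
$Y_{s-}^\circ:=Y_{s-}-Y_{k-1}$. Let $\|\cdot\|$ be the norm of $L^2((0,n])$, so
that $\|X-X^\circ\|^2=T_n$. Sums over $k$ run from $1$ to $n$.

\begin{Lem}\label{discrete}
Put $V_n:=m_n^2+[X]_n+T_n/r_n$. Then
\[
[L]_n=\OP(m_n^2),\qquad\pi_n=\OP(1),\qquad\|X^\circ\|^2=\OP(V_n),\qquad
Q_n=[X]_n+\oP(V_n).
\]
\end{Lem}

\noindent\textbf{Proof.}
We begin by proving the first two assertions together with
\begin{gather}
\|L^\circ\|^2=\OP(m^2),\qquad\sum_k(\Delta_kL)^2=[L]_n+\oP(m^2),\label{aux1}\\
\PP\bigl(\max_k\Delta_k\pi\geq2\bigr)\to0,\qquad
\sum_k(\Delta_kL)^2\Delta_k\pi=\oP(m^2).\label{aux2}
\end{gather}
Let $\delta_n:=r_n^{-1/2}$ and, for $\ell>0$, let
$\zeta:=\inf\{t:\gamma_t>\delta_n\text{ or }\int_0^t\gamma_s\,\dd s>\ell\}$. By
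\eqref{gamma}, $\lim_{\ell\to\infty}\limsup_n\PP(\zeta<n)=0$. So we may fix $\ell$,
stop $L$ and $\pi$ at $\zeta$, and replace $\gamma$ by $0$ from $\zeta$ on. Then
$\gamma\leq\delta_n$ and $\int_0^n\gamma_s\,\dd s\leq\ell$. The stopped processes
have bounded jumps, and $\langle L\rangle$ and $\overline\pi$ are bounded, so all
their moments are finite. We have
\[
\EE(\|L^\circ\|^2)\leq\EE([L]_n)\leq\ell m^2,\qquad
\EE\Bigl(\int_0^n\pi_s^\circ\,\dd s\Bigr)\leq\EE(\pi_n)\leq\ell.
\]
Integration by parts on each interval $(k-1,k]$ gives
\begin{gather*}
\sum_k(\Delta_kL)^2-[L]_n=2\int_0^nL^\circ_{s-}\,\dd L_s,\qquad
\sum_k\Delta_k\pi\,(\Delta_k\pi-1)=2\int_0^n\pi^\circ_{s-}\,\dd\pi_s,\\
\sum_k(\Delta_kL)^2\Delta_k\pi=\int_0^n(L^\circ_{s-})^2\,\dd\pi_s
+\int_0^n\pi^\circ_{s-}\,\dd[L]_s+2\int_0^n\pi^\circ_{s-}L^\circ_{s-}\,\dd L_s.
\end{gather*}
By \eqref{intensity}, the first expression has second moment at most
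$4\ell\delta_nm^4$. The second has mean at most $2\ell\delta_n$, and the third has
mean at most $2\ell\delta_nm^2$. As $\delta_n\to0$, the claims follow. We now
return to the unstopped processes.

By \eqref{aux2}, with probability tending to $1$,
\[
\|J^\circ\|^2\leq\sum_k(\Delta_kJ)^2=[J]_n\leq V_n.
\]
Also $\|\Lambda^\circ\|^2\leq\sum_k(\Delta_k\Lambda)^2\leq\|X\|^2$ and
$\|X\|\leq\sqrt{T_n}+\|X^\circ\|$. Thus \eqref{decomposition} gives
\[
(1-\kappa_n)\|X^\circ\|\leq\tbeta\sqrt n+\kappa_n\sqrt{T_n}+\|L^\circ\|+\|J^\circ\|
=\OP(V_n^{1/2}).
\]
This is the third assertion. It implies $\|X\|^2=\OP(r_nV_n)$, and hence, by
\eqref{levels},
\begin{equation}\label{drift}
\sum_k(\beta_n-\kappa_n\Delta_k\Lambda)^2\leq2\tbeta^2n+2\kappa_n^2\|X\|^2=\oP(V_n).
\end{equation}
Since $\Delta_kJ=0$ unless $\Delta_k\pi\geq1$, \eqref{aux2} gives
\[
\Bigl|\sum_k\Delta_kL\,\Delta_kJ\Bigr|\leq
\Bigl(\sum_k(\Delta_kL)^2\Delta_k\pi\Bigr)^{1/2}
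\Bigl(\sum_k(\Delta_kJ)^2\Bigr)^{1/2}=\oP(V_n).
\]
With \eqref{aux1}, we obtain
$\sum_k(\Delta_kL+\Delta_kJ)^2=[X]_n+\oP(V_n)$. The last assertion follows from
this, \eqref{drift} and the Cauchy--Schwarz inequality.
\proofend

\begin{Cor}\label{discrete_macro}
The three relations in \eqref{sums} hold.
\end{Cor}

\noindent\textbf{Proof.}
We have $h_n(n)\leq\ee\,a_n\varphi(1/n)+\tbeta=\ee+\tbeta$, so we can take $m_n=n$.
Then $J_n\leq\pi_nX_n^*=\OP(n)$ and $[X]_n\leq[L]_n+J_n^2=\OP(n^2)$. Further,
\[
\Lambda_n-S_n=\int_0^nX_s^\circ\,\dd s=\int_{(0,n]}(\lceil s\rceil-s)\,\dd X_s=\OP(n).
\]
Indeed, the integrand lies in $[0,1]$, the terms $\beta_nn$, $\kappa_n\Lambda_n$
and $J_n$ of \eqref{decomposition} are $\OP(n)$, and $\langle L\rangle_n=\OP(n^2)$.
As $n=\oo(a_n)$, the first relation follows. Now $T_n\leq X_n^*S_n=\OP(na_n)$, so
$V_n=\OP(n^2)$. Lemma \ref{discrete} gives the third relation, and also
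\[
\bigl|\|X\|^2-T_n\bigr|\leq\|X^\circ\|\bigl(2\sqrt{T_n}+\|X^\circ\|\bigr)
=\OP(n\sqrt{na_n})=\oP(na_n),
\]
which is the second.
\proofend

\section{Reflected L\'evy processes}

\begin{Lem}\label{compact}
The set $\fM$ is sequentially compact for pointwise convergence. Suppose that
$\Phi_n\to\Phi$ in $\fM$, and mark the objects belonging to $\Phi_n$ by the index
$n$. Then, for every $\varepsilon>0$,
\begin{equation}\label{triplets}
\frac{2\sigma_n}{\varepsilon^2}
+\int_0^\infty\Bigl(\frac{z^2}{\varepsilon^2}\land1\Bigr)\Pi_n(\dd z)\to
\frac{2\sigma}{\varepsilon^2}
+\int_0^\infty\Bigl(\frac{z^2}{\varepsilon^2}\land1\Bigr)\Pi(\dd z).
\end{equation}
With $\bF$ from \eqref{F}, the finite dimensional distributions of
$(\bF^{(n)}(\tau_x^{(n)}))_{x>0}$ converge to those of $(\bF(\tau_x))_{x>0}$. The
latter process is almost surely continuous at each fixed $x>0$.
\end{Lem}

\noindent\textbf{Proof.}
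We use the classical device of canonical measures. Associate with $\Phi$ the
probability measure $G:=\sigma\delta_0+g(z)\,\Pi(\dd z)+p\,\delta_\infty$ on the
compact space $[0,\infty]$. Then
\[
\Phi(\lambda)=\int_{[0,\infty]}\frac{g(\lambda z)}{g(z)}\,G(\dd z),
\]
where the integrand extends continuously by $\lambda^2$ at $0$ and by $\lambda$ at
$\infty$. The function $\Phi$ determines $G$, because $\Phi'(0+)=p$ and $\Phi''$ is
the Laplace transform of $2\sigma\delta_0+z^2\,\Pi(\dd z)$. So $G\mapsto\Phi$ is a
continuous bijection from the compact metrizable space of probability measures on
$[0,\infty]$ onto $\fM$. Hence $\fM$ is sequentially compact, and $\Phi_n\to\Phi$
implies $G_n\to G$ weakly. Integrating the function
$((z/\varepsilon)^2\land1)/g(z)$, which is continuous on $[0,\infty]$, gives
\eqref{triplets}.

The pair $(\cZ,[\cZ])$ is a L\'evy process with
\[
\EE\bigl(\ee^{\ii u\cZ_1+\ii w[\cZ]_1}\bigr)=\exp\biggl\{\int_{[0,\infty]}
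\frac{\ee^{\ii uz+\ii wz^2}-1-\ii uz}{g(z)}\,G(\dd z)\biggr\},\qquad u,w\in\RR.
\]
The integrand extends continuously by $2\ii w-u^2$ at $0$ and by $-\ii u$ at
$\infty$. For L\'evy processes, convergence in law at time $1$ implies convergence
in the Skorokhod topology, see Jacod and Shiryaev \cite[Corollary VII.3.6]{JS}.
Thus $(\cZ^{(n)},[\cZ^{(n)}])\distr(\cZ,[\cZ])$. By Skorokhod's representation
theorem, we may assume that the convergence is almost sure. The running infimum of
$\cZ$ is continuous, so the running infima converge locally uniformly, and
$\cR^{(n)}\to\cR$ in the Skorokhod topology.

Fix $x>0$. Almost surely, the subordinator $(\tau_y)$ is continuous at $x$. Then
the running infimum of $\cZ$ is greater than $-x$ before $\tau_x$ and less than
$-x$ after $\tau_x$, so $\tau_x^{(n)}\to\tau_x$. Since $\cZ$ has no negative jumps
and $\cZ_{\tau_x}\leq-x\leq\cZ_{\tau_x-}$, it is continuous at $\tau_x$. So are
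$\cR$, $[\cZ]$ and $\bF$. Therefore $\bF^{(n)}(\tau_x^{(n)})\to\bF(\tau_x)$, and
$\bF(\tau_y)\to\bF(\tau_x)$ as $y\to x$.
\proofend

\begin{Lem}\label{limitlaw}
Let $\Phi\in\fM$.
\begin{enumerate}
\item[\textup{(i)}] If $\Phi$ does not have finite activity, then $\cA,\cQ,\cH>0$
almost surely. If it does, then $\tau\geq\tbeta/\kappa$, and almost surely either
$\cA,\cQ,\cH>0$, or $\cA=\cQ=\cH=0$ and $\tau=\tbeta/\kappa$.
\item[\textup{(ii)}] If $\Phi(\lambda)\equiv\lambda$, then $\cB=\tau=\tbeta$.
Otherwise $\PP(\cB>y)>0$ for every $y>0$.
\end{enumerate}
\end{Lem}

\noindent\textbf{Proof.}
(i) As $\cR$ is right continuous and $\cR_\tau=0$, we have $\cA>0$ if and only if
$\cH>0$. If $\sigma>0$ or $\Pi$ is infinite, then almost surely $[\cZ]$ is strictly
increasing, and there is no interval on which $\cZ$ is non-increasing. Hence
$\cQ,\cH>0$. In the case of finite activity, $(\cZ_t+\kappa t)_{t\geq0}$ is a
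compound Poisson process with positive jumps, or zero. So $\tau\geq\tbeta/\kappa$,
and the two alternatives correspond to the presence or absence of a jump before
$\tau$.

(ii) If $\Phi(\lambda)\equiv\lambda$, then $\cZ_t=-t$, and the claim is clear.
Otherwise $\sigma>0$ or $\Pi\ne0$, so $\cR$ is not identically zero. By the strong
Markov property and $\cR_{\tau_x}=0$, the process
\[
\bU_x:=\Bigl(\tau_x,\int_0^{\tau_x}\cR_t\,\dd t,\ [\cZ]_{\tau_x}\Bigr),\qquad x\geq0,
\]
is a L\'evy process with non-decreasing coordinates. Each excursion of $\cR$ away
from $0$ produces a jump of $\bU$ with three positive coordinates. For the third
coordinate, note that either $[\cZ]$ is strictly increasing, or the excursion
starts with a jump of $\cZ$. Thus the L\'evy measure of $\bU$ charges the cube
$[\varepsilon,1/\varepsilon]^3$ for some $\varepsilon\in(0,1)$.

The number of jumps of $\bU$ on $[0,\tbeta]$ which lie in this cube is Poisson with
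positive mean. It is independent of the vector $\bU'$ obtained by subtracting these
jumps from $\bU_{\tbeta}=(\tau,\cA,\cQ)$. Choose $\ell$ with
$\PP(\bU'\in[0,\ell]^3)>0$. For every $k\in\NN$, with positive probability there
are exactly $k$ such jumps and $\bU'\in[0,\ell]^3$. On this event
$\cB\geq k^2\varepsilon^2/(2\ell+2k/\varepsilon)$, and this bound tends to infinity
with $k$.
\proofend

\section{Two martingale inequalities}

The following bounds are standard variants of Lenglart's inequality. The first is
obtained by dyadic peeling.

\begin{Lem}\label{martingale}
\textup{(i)} Let $Y$ be a locally square integrable martingale with $Y_0=0$ and
continuous $\langle Y\rangle$. Then, for all $t,u,x>0$,
\[
\PP\bigl(|Y_t|>x(u+\langle Y\rangle_t/u)\bigr)\leq5/x^2.
\]
\textup{(ii)} Let $\xi_k\geq0$ be $\cF_k$-measurable. Then, for all $y,w>0$,
\[
\PP\Bigl(\sum_{k=1}^n\xi_k>y,\ \sum_{k=1}^n\EE(\xi_k\,|\,\cF_{k-1})\leq w\Bigr)
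\leq w/y.
\]
\end{Lem}

\noindent\textbf{Proof.}
(i) Stopping $Y$ when $\langle Y\rangle$ first exceeds $w$ and applying Chebyshev's
inequality, we get $\PP(|Y_t|>y,\ \langle Y\rangle_t\leq w)\leq w/y^2$. So the
event $\{\langle Y\rangle_t\leq u^2\}$ contributes at most $x^{-2}$ to the
probability in question. For $j=0,1,\ldots$, the event
$\{2^ju^2<\langle Y\rangle_t\leq2^{j+1}u^2\}$ contributes at most $2^{1-j}x^{-2}$.
These bounds add up to $5x^{-2}$.

(ii) Multiply $\xi_k$ by the indicator of the $\cF_{k-1}$-measurable event
$\{\sum_{j\leq k}\EE(\xi_j\,|\,\cF_{j-1})\leq w\}$. The resulting sum has mean at
most $w$, and Markov's inequality applies.
\proofend

\end{document}
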